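\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\Rate}{\mathcal R}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sign}{Sign}

\title{The Optimal Rate for a Model with $d$ Bounded Parameters:\\ Sign-like Descent Beyond $T^{-1/4}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convergence proof for Adam is called optimal when it reaches the rate $T^{-1/4}$. The lower bound behind this usage lets the dimension and the diameter of the problem grow with $T$. We ask for the best rate on a fixed model, with $d$ parameters in a box of radius $R$ and an $L$-smooth non-convex loss. The answer is to replace the initial gap $\Delta$ in the classical rate by $\min\{\Delta,LR^2T^{-4/d}\}$. Sign descent with one global search attains this rate, and no randomized algorithm does better. For exact gradients the two bounds match up to constants in every dimension $d\ge9$. The randomized query complexity of $\varepsilon$-stationarity on the cube, a problem going back to Vavasis (1993), is therefore $\Theta(\varepsilon^{-2d/(d+4)})$. For stochastic gradients of noise level $\sigma\le LRT^{-4/d}$, the bounds match up to $(\ln T)^{2/d}$ in every dimension $d\ge19$, and the noise term has order $\sqrt{LR\sigma}\,T^{-1/4-1/d}$. For constant noise, the optimal exponent lies between $\frac14+\frac1{d+8}$ and $\frac14+\frac1{d+4}$.
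\end{abstract}

\section{Introduction}

Adam \cite{adam} can be written as a sign step with a variable length,
\[
\x_{t+1}=\x_t-\gamma_t\frac{|\bm m_t|}{\sqrt{\bm v_t}+\epsilon}\circ\Sign(\bm m_t),
\]
where $\bm m_t$ and $\bm v_t$ are moving averages of the stochastic gradients and their squares. Its analyses aim at a gradient norm of order
\begin{equation}\label{eq:rate}
\Rate(\Delta):=\Big(\frac{L\Delta\sigma^2}{T}\Big)^{1/4}+\Big(\frac{L\Delta}{T}\Big)^{1/2}
\end{equation}
after $T$ steps. Here $L$ is the smoothness constant, $\Delta$ is the initial gap and $\sigma^2$ is the noise variance.

SGD attains \eqref{eq:rate} \cite{gl}, and much work has gone into showing that Adam does too \cite{wang,ldl}. Peng et al.\ \cite{peng} use the sign form above to derive a dimension-free $T^{-1/4}$ bound under conditions on the trajectory. These papers call the rate optimal because of the lower bound of Arjevani et al.\ \cite{arj}. That bound needs a dimension polynomial in $T$, and it places the solution at a distance that grows with $T$. A given model has a fixed number of parameters. Weight decay also confines them: the limit points of full-batch AdamW, when it converges, are stationary points of the loss on a box \cite{xie}. So the lower bound does not tell us what rate is best for a given model.

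This question is hard even without noise. Vavasis \cite{vav} showed that $O(\varepsilon^{-2d/(d+2)})$ queries find an $\varepsilon$-stationary point on the cube. Bubeck and Mikulincer \cite{bm} improved the exponent. Hollender and Zampetakis \cite{hz} settled $d=2$ and posed $d\ge3$ as an open problem, both on the cube and on $\R^d$. Two recent preprints \cite{op,seven} settle the noiseless exponent on $\R^d$ for all $d\ge6$ and $d\ge7$, respectively. Table~\ref{tab} compares these results with ours.

\begin{table}[t]
\centering\small
\caption{Rates for approaching a stationary point with $T$ oracle calls. The parameters $L,\Delta,R$ are fixed, and a tilde hides logarithms.}\label{tab}
\begin{tabular}{lllll}
\toprule
Reference&Domain&Noise&Dimension&Rate\\
\midrule
\cite{gl,ldl}&$\R^d$&constant&any&$O(T^{-1/4})$\\
\cite{arj}&$\R^d$&constant&$\mathrm{poly}(T)$&$\Omega(T^{-1/4})$\\
\cite{op}&$\R^d$&none&$d\ge6$&$\tilde\Theta(T^{-1/2})$\\
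\cite{vav}&box&none&any&$O(T^{-1/2-1/d})$\\
\cite{bm}&box&none&$d\ge2$&$\tilde O(T^{-1/2-1/(d-1)})$\\
\cite{vav,bm,hz}&box&none&$d=2$&$\tilde\Theta(T^{-2})$\\
\midrule
Corollary \ref{cor}, Case 1&box&none&$d\ge9$&$\Theta(T^{-1/2-2/d})$\\
Corollary \ref{cor}, Case 2&box&$\sigma\le LRT^{-4/d}$&$d\ge19$&$\tilde\Theta(\sqrt\sigma\,T^{-1/4-1/d}+T^{-1/2-2/d})$\\
Corollary \ref{cor}, Case 3&box&constant&$d\ge19$&$T^{-1/4-1/d+O(d^{-2})}$\\
\bottomrule
\end{tabular}
\end{table}

We make three contributions.
\begin{itemize}
\item We show that two runs of sign descent, combined with one search of a grid, replace $\Delta$ in \eqref{eq:rate} by a quantity that decays polynomially in $T$.
\item We prove a lower bound for all randomized algorithms on a box, with or without noise, and with explicit dependence on $L,\Delta,R,\sigma$ and $T$. This is the main technical result.
\item The two bounds give the exact exponent on the cube for $d\ge9$ without noise, and for $d\ge19$ over a polynomial range of noise levels. For constant noise they give the leading correction $1/d$ to the exponent $1/4$.
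\end{itemize}

\section{Preliminary}

\subsection{Notation}

Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $a_\pm=\max\{\pm a,0\}$. The positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on $d$. We minimize $F$ over $\X=[-R,R]^d$. Let $\Pi$ be the projection onto $\X$ and $N_\X(\x)$ the normal cone. Stationarity is measured by the residual
\[
\G(\x)=\dist\big(\bm 0,\nabla F(\x)+N_\X(\x)\big),
\]
which equals $\|\nabla F(\x)\|$ in the interior. We put $T_*=T$ if $\sigma=0$, and $T_*=T/\ln T$ otherwise.

\subsection{Details of the Algorithm}

The algorithm has one parameter $\delta>0$. Set
\[
J=\Big\lfloor\min\Big\{\frac T8,\frac{\sqrt{TL\delta}}{20\sigma}\Big\}\Big\rfloor,\qquad b=\Big\lceil\frac T{8J}\Big\rceil .
\]
The routine $\textsf{Descent}(\x_0)$ makes $J$ sign steps. At $\x_k$ it averages $b$ stochastic gradients into $\bm g_k$ and sets
\begin{equation}\label{eq:step}
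\x_{k+1}=\Pi\big(\x_k-\gamma_k\Sign(\bm g_k)\big),
\end{equation}
where $\gamma_k\ge0$ is chosen to minimize $\langle\bm g_k,\x_{k+1}-\x_k\rangle+Ld\gamma_k^2$.

Divide $\X$ into equal cubic cells, with $\lceil R\sqrt{Ld/(2\delta)}\,\rceil$ cells per side. Let $\mathcal Z$ be the set of their vertices and $N=\lceil|\mathcal Z|^{1/2}\rceil$. We write $\hat F(\x)$ for an estimate of $F(\x)$ to accuracy $\delta$, computed once per point.

\begin{center}
\begin{tabular}{p{0.92\textwidth}}
\toprule
\textbf{Algorithm 1.} Sign descent with one search\\
\midrule
1: Draw $N$ independent uniform points of $\mathcal Z$. Let $\bm v_0$ have the least estimate, and put $\ell=\hat F(\bm v_0)$.\\
2: Run $\textsf{Descent}(\bm v_0)$, ending at $\x'$. If $\hat F(\x')\ge\ell-12\delta$, return a uniform choice among $\x_1,\dots,\x_J$.\\
3: Test the vertices of a cell containing $\x'$. \emph{Accept} a tested vertex if $\hat F<\ell-2\delta$. After each acceptance, test all untested vertices within two grid steps in $\ell_\infty$. Return $\bm0$ if more than $5|\mathcal Z|/N$ vertices are accepted, or if none is.\\
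4: Let $\bm v_1$ be the accepted vertex of least estimate. Run $\textsf{Descent}(\bm v_1)$ and return a uniform choice among $\x_1,\dots,\x_J$.\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Assumptions and Conditions}

\textbf{Assumption A} [Initial gap]. \emph{$F:\R^d\to\R$ satisfies $F(\bm0)-\inf F\le\Delta$, where $\Delta\in(0,\infty]$.}

\medskip\noindent
\textbf{Assumption B} [$L$-smoothness]. \emph{$\nabla F$ is $L$-Lipschitz.}

\medskip\noindent
\textbf{Assumption C} [Bounded variance]. \emph{A query at $\x$ returns a loss $f$ and a gradient $\bm g$, drawn with fresh randomness. They are unbiased, and}
\[
\E\|\bm g-\nabla F(\x)\|^2\le\sigma^2,\qquad \E\big(f-F(\x)\big)^2\le\sigma^2R^2 .
\]

The scale $\sigma R$ is the error in the loss that a gradient error $\sigma$ produces over a distance $R$. Assumptions B and C are special cases of the generalized smoothness and affine variance assumptions of \cite{peng}, so our lower bounds apply to those classes too.

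\medskip\noindent
\textbf{Condition 1.} \emph{$T\ge3$ and $T_*\ge C_0\max\{1,\ \sigma^2/(L\Delta),\ \sigma^2/(LR)^2\}$, for a sufficiently large $C_0=C_0(d)$.}

\medskip
An algorithm may be randomized, knows $L,\Delta,R,\sigma$, and makes at most $T$ adaptive queries anywhere in $\R^d$. The \emph{minimax error} $\varepsilon^*(T)$ is the infimum of those $\varepsilon$ for which some algorithm, on every instance satisfying Assumptions A--C, outputs $\hat\x\in\X$ with $\G(\hat\x)\le\varepsilon$ with probability at least $3/4$.

\section{Main Result}

Define two effective gaps,
\[
\delta^+=LR^2\max\Big\{T_*^{-\frac4d},\Big(\frac{\sigma^2}{L^2R^2T_*}\Big)^{\frac4{d+8}}\Big\},\qquad
\delta^-=LR^2\max\Big\{T^{-\frac4d},\Big(\frac{\sigma^2}{L^2R^2T}\Big)^{\frac4{d+4}}\Big\}.
\]

\begin{theorem}[Upper bound]\label{thm:up}
Let $d\ge1$, and suppose that Assumptions A--C and Condition 1 hold. There is an algorithm using at most $T$ queries whose output satisfies
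\[
\G(\hat\x)\le C\,\Rate\big(\min\{\Delta,\delta^+\}\big)
\]
with probability at least $3/4$. It is Algorithm 1 with $\delta\asymp\delta^+$ if $\Delta>\delta^+$, and a single run of $\textsf{Descent}(\bm0)$ with $\delta=\Delta$ otherwise.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:low}
Let $d\ge19$, or let $\sigma=0$ and $d\ge9$. Suppose that Condition 1 holds. There is a distribution over instances satisfying Assumptions A--C such that the output $\hat\x\in\R^d$ of every algorithm using $T$ queries satisfies
\[
\|\nabla F(\hat\x)\|\ge c\,\Rate\big(\min\{\Delta,\delta^-\}\big)
\]
with probability at least $3/4$. These instances have $\G=\|\nabla F\|$ on all of $\X$.
\end{theorem}

\begin{corollary}[Optimal rates]\label{cor}
Suppose that Condition 1 holds, and put $\Delta_T=\min\{\Delta,LR^2T^{-4/d}\}$.

\smallskip\noindent\textbf{Case 1: Exact gradients.} If $\sigma=0$ and $d\ge9$, then $\varepsilon^*(T)\asymp\Rate(\Delta_T)$. Thus, as $\varepsilon\to0$, the randomized query complexity of $\varepsilon$-stationarity is
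\[
\Theta\Big(\min\Big\{\frac{L\Delta}{\varepsilon^2},\Big(\frac{LR}{\varepsilon}\Big)^{\frac{2d}{d+4}}\Big\}\Big).
\]

\noindent\textbf{Case 2: Moderate noise.} If $\sigma\le LRT^{-4/d}$ and $d\ge19$, then
\[
c\,\Rate(\Delta_T)\le\varepsilon^*(T)\le C(\ln T)^{2/d}\,\Rate(\Delta_T).
\]

\noindent\textbf{Case 3: Constant noise.} If $d\ge19$ and $L,\Delta,R,\sigma>0$ are fixed, then as $T\to\infty$,
\[
\varepsilon^*(T)=\Omega\big(T^{-\frac14-\frac1{d+4}}\big)\quad\text{and}\quad\varepsilon^*(T)=\tilde O\big(T^{-\frac14-\frac1{d+8}}\big),
\]
with constants depending on the fixed parameters.
\end{corollary}

\noindent\textbf{Finding 1.} For a fixed model on a fixed box, $T^{-1/4}$ is never the optimal rate. For large $d$ the best possible gain in the exponent is $1/d+O(d^{-2})$.

\medskip\noindent\textbf{Finding 2.} The classical rate remains optimal while the gap is small relative to the box. If $d\ge19$ and $\Delta\le\delta^-$, the theorems give $\varepsilon^*(T)\asymp\Rate(\Delta)$ at every noise level allowed by Condition 1. Tuned Adam reaches an expected gradient norm $O(\sqrt d\,\Rate(\Delta))$ on $\R^d$ \cite{ldl}. On these hard instances it is therefore optimal up to a factor depending only on $d$.

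\medskip\noindent\textbf{Finding 3.} In Cases 1 and 2 the dimension enters the rate only through the effective gap. The local optimizer needs no improvement: plain sign descent suffices once it starts from the right point.

\section{Proof Sketch}

Take $L=R=1$ and $\sigma=0$. At accuracy $\delta$ in function value, a smooth function is described by a grid with about $\delta^{-d/2}$ points. Choose $\delta=T^{-4/d}$, so that there are about $T^2$ points.

\textbf{Upper bound.} After $T$ random samples, only $O(T)$ grid points are lower than the best sample. A run of descent from that sample either loses $O(\delta)$ in value, which gives the rate $\Rate(\delta)$, or ends well inside the low set. In the second case we can afford to explore its whole connected component. A second run starts from the lowest vertex found. It cannot leave the component, so it loses only $O(\delta)$.

\textbf{Lower bound.} We must defeat sampling, exploration and descent at the same time. We build a long trench whose bottom falls at a constant rate and whose only nearly stationary points are at its end. It occupies about $T$ of the $T^2$ cells, so sampling misses it.

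A plain trench is easy to follow, because smoothness makes a deep trench wide. We therefore interrupt it by $K$ flat \emph{rooms}. Each room is a plate one cell thick with about $T/K$ cells. Its surface is then comparable to its volume, so finding an exit hidden on that surface costs $T/K$ queries. This shape is what gives the exact exponent.

The floor of a room slopes back toward its entrance. A narrow trench, which is a smaller copy of the whole construction, leads across the floor to the exit. By induction, following it also costs $T/K$ queries. The losses in this induction are summable over the scales, so no logarithm appears. Finally, we fold the long construction into a cube of comparable volume without creating stationary points.

\section{Conclusion}

On a box, finite dimension improves the classical rate by shrinking the effective gap to $\min\{\Delta,LR^2T^{-4/d}\}$. This is sharp for exact gradients when $d\ge9$, and sharp up to a logarithm for moderate noise when $d\ge19$. We leave open the smaller dimensions and the term of order $d^{-2}$ in the exponent for constant noise.

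\begin{thebibliography}{99}\small
\bibitem{aar} S. Aaronson. Lower bounds for local search by quantum arguments. \emph{SIAM J. Comput.}, 2006.
\bibitem{ald} D. Aldous. Minimization algorithms and random walk on the $d$-cube. \emph{Ann. Probab.}, 1983.
\bibitem{arj} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{sign} J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. \emph{ICML}, 2018.
\bibitem{bm} S. Bubeck, D. Mikulincer. How to trap a gradient flow. arXiv:2001.02968.
\bibitem{cdhs} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem{cbs} S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. arXiv:2209.07513.
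\bibitem{gl} S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM J. Optim.}, 2013.
\bibitem{seven} Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
\bibitem{hz} A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157.
\bibitem{adam} D. Kingma, J. Ba. Adam: A method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem{ll} J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 1986.
\bibitem{ldl} H. Li, Y. Dong, Z. Lin. On the $O(\sqrt d/K^{1/4})$ convergence rate of AdamW measured by $\ell_1$ norm. arXiv:2505.11840.
\bibitem{op} W. Ou, A. Paudice. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.
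\bibitem{peng} H. Peng, S. Qin, Y. Yu, F. Jiang, H. Wang, Z. Lin. Simple convergence proof of Adam from a sign-like descent perspective. arXiv:2507.05966.
\bibitem{vav} S. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.}, 1993.
\bibitem{wang} B. Wang, J. Fu, H. Zhang, N. Zheng, W. Chen. Closing the gap between the upper bound and lower bound of Adam's iteration complexity. \emph{NeurIPS}, 2023.
\bibitem{xie} S. Xie, Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. \emph{ICML}, 2024.
\end{thebibliography}

\appendix
\begin{center}\large\textbf{Appendix}\end{center}

\noindent\textbf{Limitations.} The constants depend badly on $d$, so the results concern fixed $d$ and large $T$. Algorithm 1 uses loss values and is not meant for training large models. For constant noise our exponents differ by $4/((d+4)(d+8))$. We do not determine the worst-case rate of Adam itself on a box.

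\medskip\noindent\textbf{Broader Impacts.} The work is mathematical, and we foresee no direct societal effect.

\section{Related Work}

\textbf{Complexity of stationary points.} The dimension-free lower bounds are due to \cite{cdhs,arj}. Low dimensions are treated in \cite{vav,bm,cbs,hz}. The closest works are \cite{op,seven}, which show that gradient descent is optimal on $\R^d$ in fixed dimension with an exact oracle. The case $\sigma=0$, $\Delta\le\delta^-$ of Theorem~\ref{thm:low} gives the rate that they already obtain there. Ou and Paudice \cite{op} also show that randomization saves a polynomial factor on the cube for $d\ge3$, so we claim no priority for the noiseless case of Theorem~\ref{thm:up}. Our comparison with these two preprints rests on their announced results. We know of no earlier matching lower bound on the cube for all large $d$, with or without noise.

\medskip\noindent\textbf{Borrowed techniques.} The random warm start is due to Aldous \cite{ald}. Random hidden paths are standard in lower bounds for local search \cite{ald,aar}. Grids and traps for smooth functions appear in \cite{vav,bm}, and minibatch sign descent in \cite{sign}. We smooth our functions by the sup-convolution of Lasry and Lions \cite{ll}. Our oracle hides information by Bernoulli masking, as in \cite{arj}.

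\section{Theoretical Analysis}

\subsection{Useful Lemmas}

\begin{lemma}\label{lem:descent}
Suppose $J\ge1$. A run of $\textsf{Descent}$ uses at most $T/4$ queries. With probability at least $0.99$, we have $F\le F(\x_0)+\delta$ on the polygonal path through its iterates, and
\[
\frac1J\sum_{k=1}^J\G(\x_k)^2\le\frac{CL}{J}\big((F(\x_0)-F(\x_J))_++\delta\big).
\]
\end{lemma}

\begin{proof}
We have $Jb\le T/8+J\le T/4$. Put $\bm\nu_k=\bm g_k-\nabla F(\x_k)$. Then $\E\sum_k\|\bm\nu_k\|^2\le8J^2\sigma^2/T\le L\delta/50$. So $\sum_k\|\bm\nu_k\|^2\le2L\delta$ with probability at least $0.99$.

The step $\bm u=\x_{k+1}-\x_k$ in \eqref{eq:step} minimizes $\langle\bm g_k,\bm u\rangle+Ld\|\bm u\|_\infty^2$ over $\X-\x_k$, and $\|\bm u\|_\infty=\gamma_k$. Comparison with $s\bm u$ as $s\uparrow1$ gives $\langle\bm g_k,\bm u\rangle\le-2Ld\gamma_k^2$. By smoothness and Young's inequality, for $s\in[0,1]$,
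\[
F(\x_k+s\bm u)\le F(\x_k)-sLd\gamma_k^2+s\|\bm\nu_k\|^2/(2L).
\]
Summing proves the first claim and gives $Ld\sum_k\gamma_k^2\le F(\x_0)-F(\x_J)+\delta$. The optimality condition for $\bm u$ gives $\dist(\bm0,\bm g_k+N_\X(\x_{k+1}))\le2Ld\gamma_k$. Hence $\G(\x_{k+1})\le3Ld\gamma_k+\|\bm\nu_k\|$. Square and sum.
\end{proof}

Call $g:\R^d\to\R$ \emph{$\Lambda$-regular} if near each point $\bm\zeta$ it is the minimum of finitely many $\Lambda$-smooth functions that all equal $g$ at $\bm\zeta$. These functions are \emph{active} at $\bm\zeta$.

\begin{lemma}\label{lem:reg}
Let $g$ be $\Lambda$-regular and $F(\x)=\max_{\bm\zeta}\{g(\bm\zeta)-\Lambda\|\bm\zeta-\x\|^2\}$. The maximizer $\bm\zeta(\x)$ is unique and $F$ is $6\Lambda$-smooth. The gradient $\nabla F(\x)=2\Lambda(\bm\zeta(\x)-\x)$ is a convex combination of the active gradients at $\bm\zeta(\x)$. If $g'\le g$ is $\Lambda$-regular and equals $g$ at $\bm\zeta(\x)$, then the corresponding $F'$ has the same value and gradient as $F$ at $\x$.
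\end{lemma}

\begin{proof}
The function $U=\Lambda\|\cdot\|^2-g$ is locally a maximum of $\Lambda$-strongly convex functions, so it is $\Lambda$-strongly convex. We have $F(\x)=U^*(2\Lambda\x)-\Lambda\|\x\|^2$, where the conjugate $U^*$ is $1/\Lambda$-smooth. Thus $\bm\zeta(\x)=\nabla U^*(2\Lambda\x)$ is $2$-Lipschitz, which gives the gradient formula and the smoothness. The condition $2\Lambda\x\in\partial U(\bm\zeta(\x))$ gives the convex combination. Finally, $\bm\zeta(\x)$ is also the maximizer for $g'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}

Condition 1 ensures $J\ge1$ for both choices of $\delta$ below, so $L\delta/J\le C\Rate(\delta)^2$. If $\Delta\le\delta^+$, apply Lemma~\ref{lem:descent} with $\delta=\Delta$, and then Markov's inequality to a uniform iterate.

Otherwise take $\delta=C_1\delta^+$ with $C_1$ large. Condition 1 gives $\delta\le LR^2$, so $|\mathcal Z|\le C(LR^2/\delta)^{d/2}$. Algorithm 1 computes $O(N)$ estimates. If $\sigma=0$, each costs one query. Otherwise a median of means has error at most $\delta$ with probability $1-1/(100T)$, using $C(1+\sigma^2R^2/\delta^2)\ln T$ queries. The estimates therefore cost at most
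\[
C\Big(\frac{LR^2}\delta\Big)^{d/4}\Big(1+\frac{\sigma^2R^2}{\delta^2}\Big)\frac T{T_*}\le\frac T2
\]
queries, by the definition of $\delta^+$.

The probability that more than $5|\mathcal Z|/N$ vertices are lower than all $N$ samples is at most $e^{-5}$. So with probability at least $0.96$, all estimates are accurate, both runs satisfy Lemma~\ref{lem:descent}, and
\begin{equation}\label{eq:few}
\#\{\bm v\in\mathcal Z:F(\bm v)<\ell-\delta\}\le5|\mathcal Z|/N.
\end{equation}
We show that on this event the run that supplies the output loses at most $14\delta$ in value. Markov's inequality then finishes the proof. The claim is immediate if the algorithm returns in line 2, so assume $F(\x')<\ell-11\delta$.

A point $\x$ of a cell is the mean of a random vertex $\bm v$ of that cell, with $\frac L2\E\|\bm v-\x\|^2\le\delta$. By smoothness,
\begin{equation}\label{eq:vertex}
\text{every cell containing $\x$ has a vertex $\bm v$ with }F(\bm v)\le F(\x)+\delta.
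\end{equation}
Applied to $\x'$, this shows that line 3 accepts a vertex with estimate below $\ell-9\delta$. By \eqref{eq:few}, the search is completed. Hence $F(\bm v_1)<\ell-8\delta$.

The polygonal path of the second run stays below $\ell-7\delta$. By \eqref{eq:vertex}, each cell that it meets has a vertex with $F<\ell-6\delta$, and any such vertex is accepted if tested. Vertices of intersecting cells are within two grid steps of each other, and the path starts at the accepted vertex $\bm v_1$. So all such vertices are accepted. In particular, some accepted $\bm v$ has $F(\bm v)\le F(\x_J)+\delta$. Since $F(\bm v_1)\le F(\bm v)+2\delta$, the run loses at most $3\delta$. \qed

\subsection{Construction of the Hard Instance}\label{sec:con}

We work in units in which the smoothness and the target gradient norm are constants. The noise variance is $S-1$, where $S\ge1$. We assume $d\ge19$, or $S=1$ and $d\ge9$. Put $m=d-1$. We first use coordinates $(t,\y)\in\R\times\R^m$ and call $t$ \emph{time}. It is a coordinate of the domain, not a count of queries.

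\paragraph{Scales.} For a scale $n$ and a slack $\eta\in[1/\ln n,1/10]$, define
\begin{equation}\label{eq:par}
\begin{gathered}
w=\sqrt n,\qquad Q=n\min\{n,S\},\qquad \Big(\frac rw\Big)^{m-1}=\frac Q{\eta^2w},\qquad\Big(\frac Ww\Big)^m=\frac{Q^2}{\eta^3w},\\
h=(nW^m)^{1/d}=w(Q^2/\eta^3)^{1/d},\qquad\kappa=\eta h,\qquad K=\lfloor n/h\rfloor.
\end{gathered}
\end{equation}
The scale below $n$ is $h$, and $W',Q'$ denote its parameters. The top scale uses a small constant slack $\eta_0$. Every other scale $n$ uses $\eta=1/\ln n$. Write $X\ll Y$ if $Y/X\ge n^c$ for large $n$, uniformly in $S$ and $\eta$. Then
\begin{equation}\label{eq:sep}
W'\ll\eta w,\qquad w\ll r\ll W\ll\kappa,\qquad h\ll n^{3/4},\qquad h/W\ll w.
\end{equation}
Indeed, $n\le Q\le n^j$, with $j=1$ if $S=1$ and $j=2$ otherwise. So $h\le n^{\alpha+o(1)}$ and $W\le n^{\alpha'+o(1)}$, where
\[
\alpha=\frac12+\frac{2j}d<\frac34,\qquad\alpha'=\frac12+\frac{2j-1/2}{d-1}<\frac34.
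\]
The product $\alpha\alpha'$ decreases in $d$. It is $143/288$ for $(j,d)=(1,9)$ and $75/152$ for $(2,19)$. Both are below $1/2$, which proves $W'\ll\eta w$. The other relations follow from \eqref{eq:par}, from $h/W=(n/W)^{1/d}$, and from $(W/r)^{m(m-1)}=Q^{m-2}w\eta^{3-m}$.

We choose $\eta_0$ first and then a large threshold $n_0$. The top scale is at least $n_0$, and the recursion stops at the first scale below $n_0$. All scales exceed $\sqrt{n_0}$, so \eqref{eq:sep} applies to each. Through Lemma~\ref{lem:hide}, the constants $c,C$ do not depend on $\eta_0$ or $n_0$.

\paragraph{The path.} Put $\mu=1/(100\sqrt m)$ and $B=8/\mu^2$. We construct a random path $\bm\pi(t)\in\R^m$ that is constant except during \emph{moves}. A move at scale $n$ by a vector $\bm d$ with $\|\bm d\|_\infty\le5W$ lasts $D=W/\mu$. After a time $u$ its velocity is
\[
\frac{\bm d}{D-w}\min\Big\{\frac uw,\,1,\,\frac{D-u}w\Big\}.
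\]
Thus $\|\bm\pi'\|\le1/10$ and $\|\bm\pi''\|\le1/w$ during the move.

A \emph{chain} of scale $n$ starts with the path at a point $\z_0$. Draw independent points $\z_1,\dots,\z_{K+1}$, with $(-1)^i(\z_i-\z_0)$ uniform on $[W,2W]^m$. The chain begins with a \emph{prelude}, in which the path rests for a time $W$, moves to $\z_1$, and rests again. If $n<n_0$, we have a \emph{base chain}: we reset $K=0$, and the prelude lasts $n$ and is the whole chain. Otherwise the prelude lasts $h$ and is followed by $K$ blocks. Block $i$ occupies an interval $[a_i,b_i]$ and runs as follows.
\begin{enumerate}
\item The path rests at $\z_i$ for a time $\kappa$.
\item It follows an independent \emph{inner chain} of scale $h$, which ends at time $s_i$ at a point $\z_i^*$.
\item At time $s_i+\kappa$ it starts a move by $\bm o_i$, uniform on $\{0\}\times[-r/2,r/2]^{m-1}$.
\item At time $t_i$, uniform on $[s_i+2\kappa,s_i+3\kappa]$, it starts the \emph{exit move} to $\z_{i+1}$. The block ends at $b_i=s_i+5\kappa$.
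\end{enumerate}
All these random choices are independent, and we call them \emph{secrets}. The times $a_i,s_i,b_i$ are deterministic. An exit move changes the first coordinate by at least $W$. So $|\pi_1'|\ge\mu$ during it, except in the first and last $w$ units of time.

Let $\ell(n)$ be the length of a chain below the top scale. By induction $\ell(n)\ge n$, and for a non-base chain $\ell(n)/n\le\ell(h)/h+h/n+6\eta$. The logarithms of the scales decrease geometrically, so $\ell(n)\le2n$ if $n_0$ is large. Every block therefore has length between $h$ and $3h$.

\paragraph{Rooms.} Our function will be a minimum of \emph{pieces}. The \emph{elevation} of a function at $(t,\y)$ is its value plus $t$. Block $i$ contributes a piece called its \emph{room}, defined for $a_i<t<b_i$, with elevation
\begin{gather*}
B+2(t-a_i)+\tfrac12\dist(\y,\Omega_i(t))^2+\tfrac12(t-b_i+\kappa)_+^2,\\
\Omega_i(t)=\z_i+\frac{t-a_i}h\big([-w,w]\times[-r,r]^{m-1}\big).
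\end{gather*}
We call $\Omega_i(t)$ its \emph{section}. The room is \emph{flat} where $\y\in\Omega_i(t)$ and $t\le b_i-\kappa$. There its gradient is $(1,\bm0)$ and its elevation is at most $7h$. By \eqref{eq:sep} and induction, the following hold.
\begin{itemize}
\item[(F1)] During a chain and for a time $W$ after it, the path and the sections of all rooms inside the chain lie in $\z_0+[-3W,3W]^m$. For an inner chain, the section of the enclosing room contains $\z_0+[-10W,10W]^m$ during this period.
\item[(F2)] We have $\bm\pi(t)\in\Omega_i(t)$ for $a_i<t\le t_i$. For $s_i\le t\le t_i$, the section contains the ball of radius $w/2$ about $\bm\pi(t)$.
\end{itemize}

\paragraph{Folding.} The next lemma uses the top-scale parameters. Let $H\in[h,3h]$ be the length of a top block, and write $\x=(x_1,\x_\perp)$.

\begin{lemma}\label{lem:fold}
There are a smooth embedding $\Psi:(-\infty,t_{\max})\times(-10W,10W)^m\to\R^d$, with $t_{\max}\le Cn$, and a $C$-smooth function $\phi$ on $\R^d$ with the following properties.
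\begin{itemize}
\item[(a)] $\Psi$ is the identity for $t\le2H$, and maps $\{t\ge0\}$ into $[-Ch,Ch]^d$. Its Jacobian and the inverse of its Jacobian are bounded by $C$, and its second derivatives by $C/W$. The interval $[H,t_{\max})$ consists of \emph{lanes} $0,\dots,K+1$ of length $H$, separated by \emph{connectors} of length at least $W$.
\item[(b)] $\phi(\x)=n+x_1+\frac12(x_1)_-^2+\sqrt{1+\|\x_\perp\|^2}+\chi(x_1)\psi(\x_\perp)$. Here $\chi$ is nondecreasing and vanishes for $x_1\le0$, the function $\psi\ge0$ is supported in $[-Ch,Ch]^m$, and the gradient of the last term is $O(w)$.
\item[(c)] For $t\ge0$, the function $\tilde\phi=\phi\circ\Psi$ has elevation in $[n,Cn]$, and satisfies $\partial_t\tilde\phi\ge1/2$ and $\|\nabla_{\y}\tilde\phi\|\le Ch/W$. On lanes, $\nabla\tilde\phi=(1,\bm0)$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{One connector.} Put $\rho=1000W$ and $\vartheta=\rho/H$. Take a unit-speed curve in a plane with coordinates $(x_1,s)$, starting at $s=0$, whose direction $\theta$ goes through seven stages. It turns from $0$ to $\pi/4$, stays, turns to $\pi-\vartheta$, stays, turns to $\pi/4$, stays, and turns to $0$. The turns are smooth and monotone, with $|\theta'|\le10/\rho$ and $|\theta''|\le C/\rho^2$. Every stage but the fourth has length $\rho$. Choose the length of the fourth in $[H/2,2H]$ so that the total change in $x_1$ is $-H$. The coordinate $s$ is nondecreasing, with total change $\varrho\in[\sqrt2\rho,8\rho]$.

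\emph{The embedding.} We have $K\le n/h=(h/W)^m$. So there is a self-avoiding lattice path $\bm p_0=\bm0,\dots,\bm p_{K+1}$ in $\varrho\mathbb Z^m\cap[0,Ch]^m$. Put $\bm u_j=(\bm p_{j+1}-\bm p_j)/\varrho$. On lane $j$, the central curve $\bm c(t)$ runs straight from $(H,\bm p_j)$ to $(2H,\bm p_j)$. It then follows the connector in the plane spanned by $\bm e_1$ and $\bm u_j$, and arrives at $(H,\bm p_{j+1})$. Extend lane $0$ backward. On lanes set $\Psi=\bm c(t)+(0,\y)$. On connector $j$ do the same, but replace the component $y^\parallel\bm u_j$ of $\y$ by $y^\parallel(\cos\theta\,\bm u_j-\sin\theta\,\bm e_1)$. Then
\[
\partial_t\Psi=(1-y^\parallel\theta')(\cos\theta\,\bm e_1+\sin\theta\,\bm u_j),\qquad|y^\parallel\theta'|\le0.1,
\]
and the derivative bounds follow.

To check injectivity, first take an arc of the plane curve formed by a connector and its two lanes. If $\theta$ crosses $[\pi/3,2\pi/3]$ on the arc, then $s$ rises by at least $\rho/12>20W$. Otherwise $\theta$ stays in an interval of length $2\pi/3$, and the chord is at least half the arc. So two points with the same image differ in time by at most $40W$. Over such a period $\theta$ varies by at most $0.4$, so the Jacobian is within $1/2$ of a fixed rotation and the points coincide. Two consecutive connectors could meet only where $\|\x_\perp-\bm p_j\|_\infty\le10W$ for their common vertex $\bm p_j$. There one has $x_1=H+O(\rho)$ and the other has $x_1=2H+O(\rho)$. All other pairs of parts have disjoint projections to $\x_\perp$. This proves (a).

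\emph{The function.} Let $\psi_0$ be smooth, with $\psi_0(0)=0$ and $0\le\psi_0'\le2/\sin\vartheta$. Require $\psi_0'=2/\sin\vartheta$ on $[\rho/2,\varrho-\rho/2]$, $\psi_0'=0$ outside $[\rho/4,\varrho-\rho/4]$, and $|\psi_0''|\le CH/\rho^2$. Within $\ell_\infty$ distance $\rho/5$ of the edge $[\bm p_j,\bm p_{j+1}]$, set
\[
\psi_1(\x_\perp)=n+j\psi_0(\varrho)+\psi_0(\langle\x_\perp-\bm p_j,\bm u_j\rangle).
\]
These definitions agree on overlaps. Since $\psi_0(\varrho)\le CH$, we have $n\le\psi_1\le Cn$. Let $\psi$ be $\psi_1-\sqrt{1+\|\x_\perp\|^2}$ times a smooth cutoff at scale $\rho$, supported in these neighborhoods and equal to $1$ within distance $\rho/10$ of the edges. Let $\chi$ be a smooth step from $0$ to $1$ over $[H/4,H/2]$. The first and second derivatives of $\chi\psi$ are $O(n/W)$ and $O(1+n/W^2)$. This proves (b) and the smoothness of $\phi$.

On lanes and connectors, $\phi=n+x_1+\psi_1$, and $\psi_1$ is constant on each lane. On a connector,
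\[
\partial_t\tilde\phi=(1-y^\parallel\theta')(\cos\theta+\psi_0'\sin\theta).
\]
In stages three to five, the tube has $s\in[\rho/2,\varrho-\rho/2]$ and $\sin\theta\ge\sin\vartheta$, so the second factor is at least $1$. In the other stages it is at least $1/\sqrt2$. For $0\le t\le H$ we have $\tilde\phi=n+t+(1-\chi)\sqrt{1+\|\y\|^2}+\chi n$. Together with $\psi_0'\le Ch/W$, these formulas give (c).
\end{proof}

We place the prelude of the top chain, with $\z_0=\bm0$, in lane $0$, and block $i$ in lane $i$. The path rests at all other times. From now on we identify $(t,\y)$ with $\Psi(t,\y)$, and call the image of $\Psi$ the \emph{tube}.

\paragraph{The functions and their oracles.} A \emph{cut} is an endpoint of a base chain or the end of a block. After a cut $s$, the path rests and no other cut occurs for a time $W$, where $W$ belongs to the chain of that cut. The \emph{path piece} for $s$ is defined in the tube for $t<s+W$. Its section is the point $\bm\pi(t)$ and its elevation is
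\[
\tfrac12\|\y-\bm\pi(t)\|^2+\tfrac12(t-s)_+^2+\tfrac12t_-^2.
\]
Let $g_s$ be the minimum of this piece, of $\phi$, and of all rooms at all scales that start strictly before $s$. Pieces equal $+\infty$ where they are not defined. The function $g_s$ depends only on secrets used before time $s$, and $g_{s'}\le g_s$ for cuts $s<s'$.

Lemma~\ref{lem:flat} below shows that every $g_s$ is $\Lambda$-regular for one constant $\Lambda\ge1$. Let $F_s$ be its regularization from Lemma~\ref{lem:reg}. The hard function $F$ is $F_s$ for the last cut. The others are used only in the analysis.

At a point $\x$ of the tube with $t>0$, put
\[
M_s=1+|F_s(\x)+t|+\|\nabla F_s(\x)\|^2,\qquad p=\min\{1,M_s/S\}.
\]
The oracle for $F_s$ draws a \emph{threshold} $\Theta$ uniform on $[0,S]$ and returns
\begin{equation}\label{eq:oracle}
(f,\bm g)=(-t,\bm0)+\frac{\mathbf 1[\Theta\le M_s]}{p}\big(F_s(\x)+t,\ \nabla F_s(\x)\big).
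\end{equation}
At all other points it is exact. It is unbiased, and $M_s(1/p-1)\le S-1$. So its gradient variance is at most $S-1$, and its loss variance is at most $(S-1)|F_s(\x)+t|$.

\subsection{Geometry of the Hard Instance}

The \emph{ambient piece} of a chain is its enclosing room, or $\phi$ for the top chain.

\begin{lemma}\label{lem:flat}
(a) Let $t\ge0$ lie in a chain of scale $n$, or at most $W$ after it. Suppose that a path piece, or a room inside the chain, is at most the ambient piece at $(t,\y)$. Then the ambient piece has elevation at most $Cn$ there, and is flat if it is a room.

(b) If $s_i\le t\le t_i$ and a path piece is at most room $i$ at $(t,\y)$, then that room is flat there.

(c) Every $g_s$ is $\Lambda$-regular, with $\Lambda=\Lambda(d)$.
\end{lemma}

\begin{proof}
Part (a) for the top chain is Lemma~\ref{lem:fold}(c). In the other cases, the section of the enclosing room contains a neighborhood of some radius $u$ of the section of the lower piece. Let $v$ be the distance from $\y$ to the latter section, and let $E$ bound the elevation of the flat part of the room. The hypothesis gives $v^2/2\le E+(v-u)_+^2/2$. If $u^2>2E$, this forces $v\le u$, so the room is flat at $(t,\y)$. For (a), use $u=7W$ and $E=7n$, by (F1). For (b), use $u=w/2$ and $E=7h$, by (F2).

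For (c), we first check that no piece attains the minimum near the boundary of its domain. By (a), a room can do so only for $t\le b_i-\kappa+Cw$, and the path piece only for $t\le s+Cw$. As $t\downarrow a_i$, the room exceeds the path piece by an amount tending to $B$. With top-scale parameters, all these pieces exceed $\phi$ when $\|\y\|_\infty\ge4W$.

Rooms have bounded second derivatives in $(t,\y)$. Those of the path piece are $O(1+\|\bm\pi''\|\,\|\y-\bm\pi\|)$. If it is active during a move at scale $n$, then (a) gives $\|\y-\bm\pi\|\le Cw$, while $\|\bm\pi''\|\le1/w$. Finally, in the tube with $t\ge0$,
\begin{equation}\label{eq:grad}
\text{a piece of elevation $E$ has gradient of norm at most }C(1+\sqrt E).
\end{equation}
Active gradients there are thus $O(w)$ at the top scale. By Lemma~\ref{lem:fold}(a), the second derivatives stay bounded after the change of coordinates.
\end{proof}

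\begin{lemma}\label{lem:stat}
Use the top-scale parameters. If $\|\nabla F(\x)\|<c$, then $\x$ lies in the tube and its coordinates are within $Cw$ of $(b_K,\z_{K+1})$. Moreover, $F(\bm0)-\inf F\le Cn$, and $|F+t|\le Cn$ in the tube for $t>0$. On every box $[-\bar R,\bar R]^d$ with $\bar R\ge Ch$, the residual $\G$ equals $\|\nabla F\|$.
\end{lemma}

\begin{proof}
Let $\bm\xi$ be a convex combination of active gradients at a point $\bm\zeta$. If the path piece is active and $t\ge b_K$, then $\bm\zeta$ is within $Cw$ of $(b_K,\z_{K+1})$. By Lemma~\ref{lem:reg}, it suffices to show $\|\bm\xi\|\ge c$ in all other cases. In the tube we may compute in the coordinates $(t,\y)$, and we write $\bm\xi=(\xi_t,\bm\xi_y)$ and $\bm v=\y-\bm\pi(t)$.

\emph{The half-space $\zeta_1\le0$.} If $\zeta_1\le-2$, or if only the path piece is active, every active piece has $\partial_1\le-1$. Otherwise $\phi$ is active, which forces $\|\bm\zeta_\perp\|\ge1$. Then every active piece has derivative at least $1/\sqrt2$ in the direction of $\bm\zeta_\perp$.

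\emph{Outside the tube, with $\zeta_1\ge0$.} Only $\phi$ is active, and $\partial_1\phi\ge1$.

\emph{Only the path piece is active, with $0\le t\le b_K$.} Then $\xi_t+\langle\bm\xi_y,\bm\pi'\rangle=-1$.

\emph{In the tube but off the lanes, with $t\ge0$ and $\phi$ active.} Here $\bm\pi'=\bm0$ and there are no rooms. So $\bm\xi=\lambda(-1,\bm v)+(1-\lambda)\nabla\tilde\phi$, where $\lambda=0$ or $\|\bm v\|\ge w$. If $\|\bm\xi\|\le1$, then $\lambda\le(1+Ch/W)/w\le1/10$, and so $\xi_t\ge1/3$.

\emph{On a lane, with an active piece other than the path.} The rooms defined at time $t$ are nested. Take the innermost active one, say room $i$ of some chain, and use the parameters of that chain. Let $\bm u$ be its gradient in $\y$, and put $\bm u=\bm0$ if no room is active. The time derivative of this room is at least $1-C(r/h)\|\bm u\|\ge1-\frac\mu2\|\bm u\|$. By Lemma~\ref{lem:flat}(a) and (F1), all enclosing rooms are flat, so they and $\phi$ have gradient $(1,\bm0)$.

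Let $\lambda$ and $\lambda'$ be the weights of the path and of room $i$. Put $V=\lambda\|\bm v\|$ and $U=\lambda'\|\bm u\|$. If $\lambda>0$, then $\|\bm v\|^2/2\ge B$, so $2\lambda\le\mu V/2$. Therefore $\bm\xi_y=\lambda\bm v+\lambda'\bm u$ and
\begin{equation}\label{eq:cert}
\xi_t+\langle\bm\xi_y,\bm\pi'\rangle\ge1-\tfrac\mu2(U+V)+\lambda'\langle\bm u,\bm\pi'\rangle.
\end{equation}
We claim that the right side is at least $1-\|\bm\xi_y\|$, which gives $\|\bm\xi\|\ge1/3$. If $\lambda\lambda'\langle\bm u,\bm v\rangle\ge0$, then $U,V\le\|\bm\xi_y\|$ and the claim follows.

Otherwise both pieces are active and $\langle\bm u,\bm v\rangle<0$. Since $\bm u$ is $\y$ minus its projection on the convex set $\Omega_i(t)$, we have $\bm\pi(t)\notin\Omega_i(t)$. By (F2), the exit move has begun. Lemma~\ref{lem:flat}(a) gives $\|\bm u\|,\|\bm v\|\le Cw$. So the first coordinate of the path has moved by $O(w)$ since time $t_i$, and hence so have the others. As $w\ll r$, only the first coordinate of $\bm u$ is nonzero. Now $u_1v_1<0$ says that the path has crossed the face of $\Omega_i(t)$ on the side of $\y$. Its first coordinate has thus moved by between $w/2$ and $Cw$ in the direction of $u_1$, and the move is at full speed. Hence $\lambda'\langle\bm u,\bm\pi'\rangle\ge\mu U$. Substituting this and $V\le U+\|\bm\xi_y\|$ in \eqref{eq:cert} proves the claim.

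\emph{Values.} All pieces are at least $-Cn$, so $F\ge-Cn$. Taking $\Lambda$ at least the smoothness constant of $\phi$, we also have $F\le\phi+\|\nabla\phi\|^2/(2\Lambda)$. This gives both bounds on values.

\emph{The boundary.} Every active gradient at $\bm\zeta$ is $-(\zeta_1)_-\bm e_1+O(w)$. Suppose $x_k=\pm\bar R$. Then $\bm\zeta(\x)=\x+\nabla F(\x)/(2\Lambda)$ satisfies $\pm\zeta_k\ge\bar R/2$. At such a point every active piece has $\pm\partial_k>0$. So $-\nabla F(\x)$ points into the box in each constrained coordinate, and $\G(\x)=\|\nabla F(\x)\|$.
\end{proof}

\subsection{The Cost of Crossing a Chain}

We say that cuts $s<s'$ \emph{disagree} at $(\x,\Theta)$ if their oracles return different answers at $\x$ with the same threshold $\Theta$.

\begin{lemma}\label{lem:local}
If $s<s'$ disagree at $(\x,\Theta)$, there is a point $\bm\zeta$ in the tube with $g_{s'}(\bm\zeta)<g_s(\bm\zeta)$ and the following property. If $E\ge1$ bounds the elevation of $g_s$ at $\bm\zeta$, then $\x$ is in the tube, its coordinates are within $C\sqrt E$ of those of $\bm\zeta$, and $\Theta\le CE$.
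\end{lemma}

\begin{proof}
Take the maximizer $\bm\zeta$ for $F_s(\x)$. Lemma~\ref{lem:reg} gives $g_{s'}(\bm\zeta)<g_s(\bm\zeta)$. So $\bm\zeta$ has time greater than $s$. With top-scale parameters, it also has $\|\y\|_\infty\le4W$, and we may assume $E\le Cn$. By \eqref{eq:grad}, both $\|\nabla F_s(\x)\|$ and $\|\x-\bm\zeta\|$ are $O(\sqrt E)$. Since $w\ll W$, Lemma~\ref{lem:fold}(a) gives the claim about coordinates. It follows that $M_s\le CE$.

Elevations are nonnegative, so $F_{s'}(\x)\ge F_s(\x)-E$. The function $F_s-F_{s'}$ is nonnegative and $12\Lambda$-smooth, so its squared gradient at $\x$ is at most $24\Lambda E$. Hence $M_{s'}\le CE$. By \eqref{eq:oracle}, disagreement requires $\Theta\le\max\{M_s,M_{s'}\}$.
\end{proof}

For a chain, let $s^+$ be its end and let $s^-$ be the start of its last base chain, at whatever depth. The function $F_{s^-}$ does not depend on the final point $\z_{K+1}$. Write $s_i^-$ for this cut in the inner chain of block $i$.

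\begin{lemma}\label{lem:hide}
Consider block $i$ of a chain of scale $n$. Fix a point $\x$ and all secrets used before $s_i^-$. Over the remaining secrets and $\Theta$:
\begin{itemize}
\item[(a)] the cuts $s_i$ and $b_i$ disagree with probability at most $C\eta/(Sh)$;
\item[(b)] for each cut $s'\in(b_i,s^+]$, the cuts $b_i$ and $s'$ disagree with probability at most $C\eta/(Sn)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\bm\zeta=(t,\y)$ come from Lemma~\ref{lem:local}. The threshold is independent of the secrets. By \eqref{eq:par},
\begin{equation}\label{eq:prob}
\Pr[\Theta\le Cn]\le\frac{CQ}{Sn},\qquad\Big(\frac wW\Big)^m\le\frac{wr^{m-1}}{W^m}=\frac\eta Q.
\end{equation}

(b) At $\bm\zeta$, a piece that comes after $b_i$ is below the ambient piece. By Lemma~\ref{lem:flat}(a), we may take $E=Cn$. So $\Theta\le Cn$, and $\x$ is within $Cw$ of the path or of a section in some block $j>i$. The time of $\x$ leaves at most two choices of $j$.

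All sections of rooms in block $j$, and the path before $t_j$, lie in $\z_j+3([-w,w]\times[-r,r]^{m-1})$. Over $\z_j$, this set comes within $Cw$ of $\x$ with probability at most $Cwr^{m-1}/W^m$. At a given later time, and given $t_j$, the path is a fixed convex combination of $\z_j^*+\bm o_j$ and $\z_{j+1}$. These points are independent, with densities at most $W^{-m}$, and one has weight at least $1/2$. Since the path is Lipschitz, it suffices to consider the time in $[t_j,b_j]$ nearest to that of $\x$. This contributes at most $C(w/W)^m$. Now apply \eqref{eq:prob}.

(a) No room starts between these cuts, so the lower piece at $\bm\zeta$ is the path piece and $t>s_i$.

Suppose first that $t\le t_i$. By Lemma~\ref{lem:flat}(b), we may take $E=7h$. So $\Theta\le Ch$, and $\x$ is within $C\sqrt h$ of this part of the path. This part is translated by $\z_i^*$, which is uniform on a cube of side $W'$. The probability is at most
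\[
\frac{CQ'}{Sh}\Big(\frac{\sqrt h}{W'}\Big)^m\le\frac{C\sqrt h}{ShQ'}\le\frac{C\eta}{Sh}.
\]

Suppose next that $t>t_i$. Then $\Theta\le Cn$, and $\x$ is within $Cw$ of the path. The part after the middle of the exit move is handled by $\z_{i+1}$, as in (b). For the first half, fix $\z_i^*$ and $\z_{i+1}$. The first coordinate of the path does not depend on $\bm o_i$. It changes at speed at least $\mu$ after the first $w$ units of time. So the elapsed time $t-t_i$ must lie in a fixed interval of length $Cw$. The time of $\x$ then confines $t_i$ to an interval of length $Cw$. The other coordinates of $\x$ confine $\bm o_i$ to a ball of radius $Cw$. The probability is at most
\[
\frac{CQ}{Sn}\cdot\frac w\kappa\Big(\frac wr\Big)^{m-1}=\frac{C\eta}{Sh}.\qedhere
\]
\end{proof}

Set $q(n)=\lceil c_0S\rceil$ for a base chain, where $c_0=c_0(d,n_0)$ is small. Otherwise set $q(n)=Kq(h)$. The sum of $h/n$ over all scales is small, so
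\begin{equation}\label{eq:q}
\frac{c_0}{2n_0}\,Sn\le q(n)\le Sn.
\end{equation}

\begin{lemma}\label{lem:cross}
Fix all secrets used before a chain of scale $n$. Run a deterministic algorithm with the oracle for $F_{s^-}$. Let $\tau$ be the index of its first query at which $s^-$ and $s^+$ disagree. Then $\E\min\{\tau,q(n)\}\ge0.9\,q(n)$.
\end{lemma}

\begin{proof}
We prove the bound $(1-\beta(n))q(n)$ by induction, with $\beta=0.01$ for base chains and $\beta(n)=\beta(h)+C\eta$ otherwise. The slacks sum to at most $\eta_0+4/\ln n_0$. So $\beta\le0.1$ if $\eta_0$ is small and $n_0$ is large.

For a base chain, Lemmas \ref{lem:flat}(a) and \ref{lem:local} show that disagreement requires $\Theta\le Cn_0$. Hence $\Pr[\tau<q]\le(q-1)Cn_0/S\le0.01$ for small $c_0$.

For the inductive step, define an auxiliary run in $K$ phases, using the same sequence of thresholds. In phase $i$, queries are answered by the oracle for $F_{b_i}$. The phase ends with the first query at which $s_i^-$ and $b_i$ disagree, or after $q(h)$ queries, whichever comes first. Let $\tau_i$ be its length.

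The history before phase $i$ depends only on earlier thresholds and on secrets used before the inner chain of block $i$. Condition on these. Consider the \emph{reference continuation}, in which the next $q(h)$ queries are answered by the oracle for $F_{s_i^-}$. The queries of phase $i$ are an initial segment of it. Each of its query points is independent of its own threshold and of all secrets used after $s_i^-$. So Lemma~\ref{lem:hide} applies to each query.

By Lemma~\ref{lem:hide}(a) and \eqref{eq:q}, the cuts $s_i$ and $b_i$ agree throughout the reference continuation, except with probability $C\eta$. When they do, $\tau_i$ is the truncated disagreement index of the inner chain. The induction hypothesis gives
\[
\E\tau_i\ge\big(1-\beta(h)-C\eta\big)q(h).
\]

Call the auxiliary run \emph{bad} if, in some phase $i<K$, the cut $b_i$ disagrees with $s^-$ or with $s^+$ at a query. By Lemma~\ref{lem:hide}(b), this has probability at most $Kq(h)\cdot C\eta/(Sn)\le C\eta$. Recall that $s^-=s_K^-$ and $s^+=b_K$. If the run is not bad, every answer before its last query is therefore the answer of both $F_{s^-}$ and $F_{s^+}$. In that case $\min\{\tau,q(n)\}\ge\sum_i\tau_i$. Since $\sum_i\tau_i\le q(n)$ always, taking expectations completes the induction.
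\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}

The constants $\eta_0,n_0,c_0$ are now fixed in terms of $d$. Let $n\ge n_0$ be the top scale, and suppose $T\le q(n)/2$. By conditioning on its seed, we may assume that the algorithm is deterministic. We pad it with arbitrary further queries. Lemma~\ref{lem:cross} gives $\Pr[\tau\le T]\le0.2$. If $\tau>T$, the algorithm has the same output on $F$ as on $F_{s^-}$, and its output on $F_{s^-}$ is independent of $\z_{K+1}$. By Lemma~\ref{lem:stat},
\begin{equation}\label{eq:fail}
\Pr\big[\|\nabla F(\hat\x)\|<c\big]\le0.2+C(w/W)^m\le1/4.
\end{equation}

It remains to rescale. Let $\delta=c_1\min\{\Delta,\delta^-\}$, with $c_1$ small. Define $n,S,u>0$ by
\[
S=1+\frac{\sigma^2n}{L\delta},\qquad nS=C_2T,\qquad u^2=\frac{L\delta}n.
\]
Here $C_2$ is large enough that \eqref{eq:q} gives $T\le q(n)/2$. Put $X=TL\delta/\sigma^2\in(0,\infty]$. Then
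\[
n\asymp\min\{T,\sqrt X\},\qquad u\asymp\Rate(\delta),\qquad Q=\min\{n^2,nS\}\le C_2\min\{X,T\}.
\]
Also $X\ge c_1\min\{TL\Delta/\sigma^2,(TL^2R^2/\sigma^2)^{d/(d+4)}\}$. So Condition 1 ensures $n\ge n_0$. If $\sigma=0$, then $S=1$, as the case $9\le d<19$ requires.

Define
\[
\tilde F(\x)=\frac{6\Lambda u^2}L\,F\Big(\frac{L\x}{6\Lambda u}\Big),\qquad\bar R=\frac{LR}{6\Lambda u},
\]
and rescale the oracle in the same way. The function $\tilde F$ is $L$-smooth. Its gap is at most $C\delta\le\Delta$, and its gradient variance is at most $u^2(S-1)=\sigma^2$.

By \eqref{eq:par}, the requirement $\bar R\ge Ch$ of Lemma~\ref{lem:stat} follows from
\[
C\delta\min\{T,\,TL\delta/\sigma^2\}^{4/d}\le LR^2.
\]
This holds for small $c_1$, by the definition of $\delta^-$. In particular $\bar R^2\ge Cn$. So the loss variance is at most $(6\Lambda u^2/L)^2(S-1)\bar R^2=\sigma^2R^2$. Assumptions A--C hold, and $\G=\|\nabla\tilde F\|$ on $\X$. By \eqref{eq:fail}, we have $\|\nabla\tilde F(\hat\x)\|\ge cu$ with probability at least $3/4$. \qed

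\subsection{Proof of Corollary \ref{cor}}

The two theorems give
\[
c\,\Rate(\min\{\Delta,\delta^-\})\le\varepsilon^*(T)\le C\,\Rate(\min\{\Delta,\delta^+\}).
\]

In Case 1, $\delta^-=\delta^+=LR^2T^{-4/d}$. Solving $\Rate(\Delta_T)\asymp\varepsilon$ for $T$ gives the query complexity.

In Case 2, $\sigma^2/(L^2R^2T_*)\le T_*^{-(d+8)/d}$. Hence $\delta^+=LR^2T_*^{-4/d}$, while $\delta^-\ge LR^2T^{-4/d}$. Now use $\Rate(a\delta)\le\sqrt a\,\Rate(\delta)$ for $a\ge1$.

In Case 3, for large $T$ the second terms dominate in both $\delta^-$ and $\delta^+$, and both gaps are below $\Delta$. The first term dominates in \eqref{eq:rate}. Substitution gives the two exponents. \qed

\end{document}
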